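\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sn}[1]{\lVert #1\rVert_{\circ}}

\begin{document}

\title{\bf Optimal estimation of large dynamic matrix factor models\\ with weak factors and unrestricted idiosyncratic covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $T$ observations of a $p_1\times p_2$ Gaussian matrix factor model with a fixed, known number of autoregressive factors. The idiosyncratic components are serially independent, and their $p_1p_2\times p_1p_2$ covariance matrix is unknown and completely unrestricted. The factors need not be pervasive: we only ask that generalized least squares with known parameters has bounded error. We prove that the minimax rate for the loading space, in the Mahalanobis metric of the data, is
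\[
\min\Big\{1,\ \frac{\sqrt{(p_1+p_2)T}}{(T-p_1p_2)_+}\Big\}.
\]
When both dimensions diverge and $p_1p_2/T\to\gamma$, we obtain the exact limit of the minimax mean squared error of the factors. For $\gamma<1$ a feasible Kalman smoother attains it. If also $\min(p_1,p_2)/\log(p_1p_2)\to\infty$, the same limit is attained in quasi-polynomial time.
\end{abstract}

\section{Introduction}

Panels indexed by two cross-sections, such as countries and indicators, or assets and volatility proxies, are often summarized by matrix factor models (Wang et al., 2019; Yu et al., 2022; Chen and Fan, 2023). Barigozzi and Trapin (2025) apply the EM algorithm and the Kalman smoother to the dynamic matrix factor model (DMFM)
\begin{align}
Y_t&=RF_tC'+E_t,\label{eq:fm}\\
F_t&=AF_{t-1}B'+U_t,\label{eq:mar}
\end{align}
where $Y_t$ is $p_1\times p_2$ and $F_t$ is $k_1\times k_2$. Their theory rests on the two usual conditions: the factors are pervasive, and the entries of $E_t$ are weakly cross-correlated. They regard the idiosyncratic covariance as too large to estimate and work with a diagonal one. The rates they obtain for the smoother do not improve on those of static estimators. This leaves open what the bilinear loadings and the dynamics are actually worth.

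In this paper we show that, together, these two features can replace both conditions. We assume that the model is Gaussian and that $E_t$ is serially independent. We put no restriction on the positive definite matrix $\Sigma=\Var(\vc E_t)$. It need not be sparse or a Kronecker product, and any number of its eigenvalues may diverge or vanish. With $\Lambda=C\otimes R$, the only condition on factor strength is that
\begin{equation}\label{eq:psi}
\Psi=(\Lambda'\Sigma^{-1}\Lambda)^{-1}
\end{equation}
is bounded. This is the error covariance of generalized least squares (GLS) with known parameters. The usual conditions make it of order $1/(p_1p_2)$. We prove three results.

First, the minimax rate for the loading space, in the metric defined by the inverse covariance of the data, is
\begin{equation}\label{eq:rho}
\rho=\min\Big\{1,\ \frac{\sqrt{(p_1+p_2)T}}{(T-p_1p_2)_+}\Big\},
\end{equation}
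with $\rho=1$ when $T\le p_1p_2$. For a square panel of $N$ series, uniformly consistent estimation is therefore possible if and only if $(T-N)/N^{3/4}\to\infty$. A vector panel of $N$ series needs $T/N\to\infty$.

Second, when $\min(p_1,p_2)\to\infty$ and $p_1p_2/T\to\gamma<1$, we find the exact minimax error of the factors. It equals the error of a Kalman smoother with known parameters, after $\Psi$ is increased by a matrix $\Delta$ which solves an explicit equation. A feasible estimator attains it. For $\gamma\ge1$, no estimator improves on the trivial one in the worst case.

Third, the first estimator of the loadings solves a nonconvex problem whose geometry depends on $\Sigma$. We give a convex replacement which is consistent for every $\Sigma$ and runs in quasi-polynomial time, provided that $\gamma<1$ and $\min(p_1,p_2)/\log(p_1p_2)\to\infty$.

Whitening by a general $\Sigma$ destroys the Kronecker form of the loadings, so one can no longer work on rows and columns separately. What survives is the dimension of the space spanned by tensor powers of low-rank matrices, which no linear map can increase. Both the statistical and the computational bounds come from this dimension count.

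Section \ref{sec:lit} reviews earlier work. Section \ref{sec:est} defines the estimators, and Section \ref{sec:asy} gives the assumptions and the optimality results. Section \ref{sec:cvx} treats the convex estimator. Appendix \ref{app:not} collects notation and standard results, and Appendix \ref{app:proofs} contains the proofs.

\section{Related literature}\label{sec:lit}

Serial dependence is used to separate factors from white idiosyncratic components by Lam et al.\ (2011) for vectors and by Wang et al.\ (2019) for matrices. The latter allow a general $\Sigma$ with bounded entries. For loadings of bounded norm, their bound vanishes only if $T\gg(p_1p_2)^2$.

The closest results are those of Chen et al.\ (2022) and Han et al.\ (2024), who measure the signal against the largest eigenvalue of $\Sigma$. When the two are comparable, their initial estimators need $T\gg p_1p_2$, and iteration then yields the rate $\sqrt{(p_1+p_2)/T}$. Our work differs in three respects. The signal may be arbitrarily small relative to $\|\Sigma\|$. We determine the rate for every $T$. We also obtain the exact optimal error of the factors.

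Other works relax the usual conditions in part. Chen and Lam (2024) treat weak tensor factors, and Gao and Tsay (2023) allow prominent noise directions. He et al.\ (2024) obtain feasible GLS when $\Sigma$ is a Kronecker product of sparse, well-conditioned matrices. In the vector case, Onatski (2012) shows that principal components are inconsistent for factors of bounded strength when the two dimensions of the panel are proportional. Qiao et al.\ (2025) and Lyu and Yuan (2025) propose reweighted estimators for weak factors. Barigozzi et al.\ (2026) compare the errors of least squares and Kalman filter factors.

Several ingredients have a history. Standardizing autocovariances by the sample covariance goes back to Box and Tiao (1977). Reed et al.\ (1974) computed the cost of using a sample covariance in a static filter. Our convex program compresses a matrix to tensor powers of a variety, as in Derksen et al.\ (2024). Hierarchies of this kind trade time for signal strength in tensor PCA with independent noise (Wein et al., 2019; Hastings, 2020; Kothari and Xu, 2025). Those bounds are sharper than ours, but they use the product structure of the noise. Lemma \ref{lem:relax} holds after any linear transformation. Other borrowed arguments are credited where they are used.

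\section{Estimation of the Dynamic Matrix Factor Model}\label{sec:est}

\paragraph{The model.} Let $N=p_1p_2$, $p=p_1+p_2$, $r=k_1k_2$ and $k=\min(k_1,k_2)$. The numbers $k_1,k_2$ are fixed and known. In vectorized form,
\[
y_t=\Lambda f_t+e_t,\qquad f_t=\Theta f_{t-1}+u_t .
\]
Model \eqref{eq:mar} has $\Theta=B\otimes A$, but we do not need this restriction. Write $\cU=\spn\Lambda$, $\Omega=\Var(y_t)$, $\Gamma_h=\E f_tf_{t-h}'$ and $\Phi(\omega)=\sum_h\Gamma_he^{-ih\omega}$.

Let $Y=(y_1,\dots,y_T)$ be $N\times T$ and $F=(f_1,\dots,f_T)'$ be $T\times r$. Let $L_h$ be the $T\times T$ matrix with ones in positions $(t,t-h)$ and zeros elsewhere. The orthogonal projection onto a subspace, or onto the column space of a matrix $M$, is $P_M$. In this section $T>N$, and $n=T-N+r$.

\paragraph{Loadings.} Define
\[
\wh\Omega=T^{-1}YY',\qquad \wh S=\wh\Omega^{-1/2}\,(T^{-1}YL_1Y')\,\wh\Omega^{-1/2}.
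\]
Among matrices of full column rank, choose
\begin{equation}\label{eq:ls}
(\wh R,\wh C)\in\arg\max_{R,C}\ \big\|P_{\wh\Omega^{-1/2}(C\otimes R)}\ \wh S\ P_{\wh\Omega^{-1/2}(C\otimes R)}\big\|_F ,
\end{equation}
and set $\wh\cU=\spn(\wh C\otimes\wh R)$. The criterion is a continuous function of the two column spaces, so the maximum is attained.

\paragraph{Dynamics.} Take a basis $\wh\Lambda$ of $\wh\cU$ with $\wh\Lambda'\wh\Omega^{-1}\wh\Lambda=I_r$. Then $\wh X=Y'\wh\Omega^{-1}\wh\Lambda$ is a static feasible GLS estimator of the factors. Its autocovariances are biased when $N/T$ is not small, so we rescale them:
\[
\wh\Gamma_h=\frac{T}{n^2}\,\wh X'L_h\wh X\quad(h=1,2),\qquad \wh\Theta=\wh\Gamma_2\wh\Gamma_1^{-1}.
\]
Let $\wh\Gamma_0$ be the symmetric part of $\wh\Theta^{-1}\wh\Gamma_1$, and let $\wh\Psi=n^{-1}\wh X'\wh X-\wh\Gamma_0$.

\paragraph{Kalman smoother.} Let $\wh\Pi=P_{Y'}-P_{\wh X}$ and $\wh\Pi^\perp=I_T-\wh\Pi$. Let $\wh{\mathcal V}_F$ be the covariance of $\vc F$ under a stationary VAR(1) with coefficient $\wh\Theta$ and variance $\wh\Gamma_0$. The final estimator is
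\begin{equation}\label{eq:ks}
\vc\wh F=\wh{\mathcal V}_F\Big[(I_r\otimes\wh\Pi^\perp)\big(\wh{\mathcal V}_F+\wh\Psi\otimes I_T\big)(I_r\otimes\wh\Pi^\perp)\Big]^{+}\vc\wh X,
\end{equation}
where $^+$ denotes the Moore--Penrose inverse. We set $\wh F=0$ if the estimates do not define a stationary model with $\wh\Psi\succ0$.

Formula \eqref{eq:ks} is the Kalman smoother of an $r$-dimensional state space model with diffuse regression effects (de Jong, 1991). The regressors are the $N-r$ linear combinations of $y_t$ whose weights are orthogonal to $\wh\Lambda$.

\section{Asymptotic results}\label{sec:asy}

Fix a constant $\kappa\ge2$, which may be arbitrarily large.

\begin{assumption}[Factors]\label{a1}
The process $f_t$ is stationary, with i.i.d.\ centered Gaussian innovations. The singular values of $\Theta$ lie in $[\kappa^{-1},1-\kappa^{-1}]$, and the eigenvalues of $\Var(u_t)$ lie in $[\kappa^{-1},\kappa]$.
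\end{assumption}

\begin{assumption}[Idiosyncratic component]\label{a2}
The $e_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of the factors, where $\Sigma$ is any positive definite matrix.
\end{assumption}

\begin{assumption}[Factor strength]\label{a3}
The matrices $R$ and $C$ have full column rank, and $\|\Psi\|\le\kappa$, with $\Psi$ as in \eqref{eq:psi}.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are stronger than those of Barigozzi and Trapin (2025) in requiring Gaussianity, an invertible $\Theta$ and serially independent errors. Some restriction on the idiosyncratic dynamics is unavoidable here. Without one, $e_t$ could contain a second component of the same form as $\Lambda f_t$, and $\cU$ would not be identified. Assumption \ref{a3} is close to minimal: if $\Psi^{-1}\to0$, nothing can be learned about the factors even when all parameters are known.

Let $\mathcal P$ be the class of models satisfying Assumptions \ref{a1}--\ref{a3}. For an $r$-dimensional subspace $\wt\cU$, define
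\[
\cD(\wt\cU,\cU)=\big\|P_{\Omega^{-1/2}\wt\cU}-P_{\Omega^{-1/2}\cU}\big\|.
\]
This is the usual column space distance for standardized data. Standardization is needed because the loadings of a row with huge idiosyncratic variance cannot be estimated in absolute terms. The ordinary column space distances of $\wh R$ and $\wh C$ are at most $\cD(\wh\cU,\cU)$ times the square root of the condition number of $\Omega$.

\begin{proposition}\label{p1}
Let $\rho$ be given by \eqref{eq:rho}.
\begin{itemize}
\item[(i)] If $N\to\infty$ and $\rho\to0$, the estimator \eqref{eq:ls} satisfies $\cD(\wh\cU,\cU)=O_p(\rho)$, uniformly over $\mathcal P$.
\item[(ii)] There is $c>0$ such that, for all sufficiently large $N$, all $T\ge2$ and every estimator $\wt\cU$,
\[
\sup_{\mathcal P}\ \Pr\big\{\cD(\wt\cU,\cU)>c\rho\big\}\ge\tfrac12 .
\]
\end{itemize}
In particular, as $N\to\infty$, a uniformly consistent estimator exists if and only if
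\[
\frac{T-p_1p_2}{\sqrt{(p_1+p_2)T}}\to+\infty .
\]
\end{proposition}

If $N/T$ stays bounded away from one from below, the rate is $\sqrt{(p_1+p_2)/T}$. The $N(N+1)/2$ free parameters of $\Sigma$ then have no effect on its order. When $T$ is also proportional to $N$, the rate vanishes exactly when both dimensions diverge. Thus a large matrix panel identifies the loadings of factors of any fixed strength at a sample size at which a vector panel cannot.

We turn to the factors. The loss of a $T\times r$ estimator $\wt F$ is
\[
\mathcal L(\wt F)=T^{-1}\min_{J\in\R^{r\times r}}\|F-\wt FJ\|_F^2 .
\]
For a matrix function of frequency, write $\tau(M)=(2\pi)^{-1}\int_{-\pi}^{\pi}M(\omega)\,d\omega$. If $f_t$ is observed with white noise of covariance $V$, the steady state error of the Kalman smoother with known parameters is
\[
\operatorname{mse}(V)=\tr\,\tau\big((\Phi^{-1}+V^{-1})^{-1}\big).
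\]

\begin{proposition}\label{p2}
Fix admissible values of $\Theta$, $\Var(u_t)$ and $\Psi$, and let $\mathcal P_0\subset\mathcal P$ contain all models with these values. Let $\min(p_1,p_2,T)\to\infty$ and $N/T\to\gamma$.
\begin{itemize}
\item[(i)] If $\gamma<1$, the equation
\begin{equation}\label{eq:delta}
\Delta=\gamma\,\Big[\tau\big((\Phi+\Psi+\Delta)^{-1}\big)\Big]^{-1}
\end{equation}
has a unique solution $\Delta\succeq0$, and
\[
\lim\ \inf_{\wt F}\ \sup_{\mathcal P_0}\ \E\mathcal L(\wt F)=\lim\ \sup_{\mathcal P_0}\ \E\mathcal L(\wh F)=\operatorname{mse}(\Psi+\Delta).
\]
The same holds if $\wh F$ is built from any other estimator of $\cU$ which is uniformly consistent in $\cD$.
\item[(ii)] If $\gamma\ge1$, the minimax risk tends to $\tr\Gamma_0$, which is the risk of $\wt F=0$.
\end{itemize}
Both lower bounds also hold for estimators that know $R$, $C$, $\Theta$, $\Var(u_t)$ and $\Psi$.
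\end{proposition}

Hence not knowing the loadings and the dynamics costs nothing in the limit. Not knowing $\Sigma$ has the same effect as extra measurement noise of covariance $\Delta$.

The dynamics now matter at first order. Take a single AR(1) factor with coefficient $a$ and innovation variance $\sigma^2$. With $v=\Psi+\Delta$,
\[
\operatorname{mse}(v)=\Big[\Big(\frac1v+\frac{(1-a)^2}{\sigma^2}\Big)\Big(\frac1v+\frac{(1+a)^2}{\sigma^2}\Big)\Big]^{-1/2},
\qquad v=\Psi+\frac{\gamma v^2}{v-\operatorname{mse}(v)} .
\]
For $a=0.9$, $\Gamma_0=\Psi=1$ and $\gamma=1/2$, the minimax error is $0.33$. It would be $0.22$ with $\Sigma$ known. The limiting error of the static estimator $\wh X$ is $1-(1-\gamma)/2=0.75$.

\section{The case of limited computing time}\label{sec:cvx}

We do not know how to solve \eqref{eq:ls} quickly for a general $\Sigma$, so we relax it. Every vector of $\wh\Omega^{-1/2}\cU$ belongs to the cone
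\[
\cX=\big\{\wh\Omega^{-1/2}\vc M:\ M\in\R^{p_1\times p_2},\ \operatorname{rank}M\le k\big\}.
\]
For an integer $\ell$, let $P_\ell$ be the orthogonal projection of $(\R^N)^{\otimes\ell}$ onto $\spn\{x^{\otimes\ell}:x\in\cX\}$. Define a seminorm on $N\times N$ matrices by
\begin{equation}\label{eq:ellnorm}
\|M\|_{(\ell)}=\big\|P_\ell\,(M\otimes I_N^{\otimes(\ell-1)})\,P_\ell\big\|.
\end{equation}
With $\eta=(\log N/\ell)^{1/8}$, consider the convex program
\begin{equation}\label{eq:sdp}
\text{minimize }\ \|M\|_F^2\quad\text{subject to}\quad\|\wh S-M\|_{(\ell)}\le\eta .
\end{equation}
Let $\check M$ be any feasible point whose objective is within $\eta$ of the minimum. Let $\check\cU$ be $\wh\Omega^{1/2}$ times the span of its $r$ leading left singular vectors. This subspace need not have Kronecker form.

\begin{proposition}\label{p3}
Let $N\to\infty$ with $\limsup N/T<1$, and let $\ell\le\min(p_1,p_2)$ with $\ell/\log N\to\infty$. Then $\check\cU$ can be computed in $N^{O(\ell)}+O(N^2T)$ arithmetic operations, and
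\[
\cD(\check\cU,\cU)=O_p\big((\log N/\ell)^{1/16}\big)
\]
uniformly over $\mathcal P$. Under the conditions of Proposition \ref{p2}(i), the smoother \eqref{eq:ks} built from $\check\cU$ attains the minimax error.
\end{proposition}

The ratio $\ell/\log N$ may diverge arbitrarily slowly, so quasi-polynomial time suffices. This is a statement about complexity: program \eqref{eq:sdp} is too large for routine use.

\section{Conclusions}

In a Gaussian DMFM with white idiosyncratic components, neither pervasiveness nor any restriction on the cross-sectional covariance is needed. The dynamics identify the loading space, and the bilinear structure makes it estimable as soon as $T$ exceeds $p_1p_2$ by a large multiple of $\sqrt{(p_1+p_2)T}$. When both dimensions grow and $p_1p_2/T\to\gamma<1$, the whole cost of estimation for the factors is given by \eqref{eq:delta}.

We have not treated missing data, stochastic trends or non-Gaussian errors. Whether polynomial time suffices in Proposition \ref{p3} remains open.

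\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barigozzi, M., Fresoli, D., and Ruiz, E. (2026). Mean square errors of factors extracted using principal components, linear projections, and Kalman filter. arXiv:2601.04087.

Barigozzi, M. and Trapin, L. (2025). Estimation of large approximate dynamic matrix factor models based on the EM algorithm and Kalman filtering. arXiv:2502.04112.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2.

Bhaskar, B., Tang, G., and Recht, B. (2013). Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61.

Box, G. and Tiao, G. (1977). A canonical analysis of multiple time series. \emph{Biometrika} 64.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319.

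Chen, E. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118.

Chen, R., Yang, D., and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. \emph{J. Amer. Statist. Assoc.} 117.

Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. \emph{Ann. Statist.} 52.

de Jong, P. (1991). The diffuse Kalman filter. \emph{Ann. Statist.} 19.

Derksen, H., Johnston, N., and Lovitz, B. (2024). X-arability of mixed quantum states. Preprint.

Gao, Z. and Tsay, R. (2023). Denoising and multilinear projected-estimation of high-dimensional matrix-variate factor time series. arXiv:2309.02674.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317.

Guti\'errez-Guti\'errez, J. and Crespo, P. (2012). Block Toeplitz matrices: asymptotic results and applications. \emph{Found. Trends Commun. Inf. Theory} 8.

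Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71.

Han, Y., Chen, R., Yang, D., and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Ann. Statist.} 52.

Hastings, M. (2020). Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum} 4.

He, Y., Hou, Y., Liu, H., and Wang, Y. (2024). Generalized principal component analysis for large-dimensional matrix factor model. arXiv:2411.06423.

Kothari, P. and Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. Preprint.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Marcus, M. and Pisier, G. (1981). \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press.

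Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{J. Econometrics} 168.

Qiao, X., Wang, Z., Yao, Q., and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Reed, I., Mallett, J., and Brennan, L. (1974). Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.} 10.

Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

Szarek, S. (1991). Condition numbers of random matrices. \emph{J. Complexity} 7.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, D., Liu, X., and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208.

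Wein, A., El Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \emph{Proc. FOCS}.

Yu, L., He, Y., Kong, X., and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229.
\par}

\appendix

\section{Notation and standard results}\label{app:not}

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$th largest singular value is $s_i$. The letters $c$ and $\bar c$ denote small and large positive constants, which may change from line to line. They depend only on $\kappa$, $k_1$, $k_2$ and, where one is assumed, the bound on $N/T$. Upper bounds are proved along an arbitrary sequence of models, which gives uniformity. We write w.h.p.\ for ``with probability tending to one''. A \emph{frame} is a matrix with orthonormal columns.

The letter $G$ denotes a matrix of i.i.d.\ standard normal entries, of size $N\times N$ unless stated otherwise. For a set $\mathcal T$ of unit vectors, $w(\mathcal T)=\E\sup_{x\in\mathcal T}g'x$, with $g$ standard normal. Besides the Fano and Hanson--Wright inequalities, we use the following facts.

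\begin{itemize}
\item[(F1)] (Gordon, 1988; Vershynin, 2018, Chapters 7 and 8.) If $G$ is $a\times b$, then with probability at least $1-2e^{-t^2/2}$,
\[
\|G\|\le\sqrt a+\sqrt b+t,\qquad \inf_{x\in\mathcal T}\|Gx\|\ge\sqrt{a-1}-w(\mathcal T)-t .
\]
If $a=b$, Chevet's inequality gives $\E\sup_{x,y\in\mathcal T}x'Gy\le2w(\mathcal T)$.
\item[(F2)] (Szarek, 1991.) If $G$ is $T\times T$ and $1\le j\le T/2$, then $s_{T-j}(G)\le\bar c\,j/\sqrt T$ with probability at least $1-\bar c\,e^{-cj^2}$.
\item[(F3)] (Guti\'errez-Guti\'errez and Crespo, 2012.) For an $rT\times rT$ matrix $M$ with $T\times T$ blocks $M_{ab}$, let $\tau_T(M)=(T^{-1}\tr M_{ab})_{a,b\le r}$. Suppose that $M$ is formed from block Toeplitz matrices with continuous symbols by sums, products and inverses of uniformly positive definite matrices. Then $\tau_T(M)$ converges to $\tau$ of the same expression in the symbols.
\end{itemize}

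A \emph{bilinear cone of type $(m_1,m_2)$} is the image of a bilinear map defined on $\R^{m_1}\times\R^{m_2}$. A linear image of such a cone has the same type. The $p_1\times p_2$ matrices of rank at most $k$ form a cone of type $(kp_1,kp_2)$.

\paragraph{Canonical form.} Choose an $N\times(N-r)$ matrix $\Lambda_\perp$ with $\Lambda_\perp'\Lambda=0$ and $\Lambda_\perp'\Sigma\Lambda_\perp=I$. Define
\[
K=\begin{pmatrix}\Psi\Lambda'\Sigma^{-1}\\ \Lambda_\perp'\end{pmatrix},\qquad W=KY=\begin{pmatrix}X'\\ Z\end{pmatrix}.
\]
The rows of $X$ are $x_t'=(f_t+\zeta_t)'$, with $\zeta_t$ i.i.d.\ $\mathcal N(0,\Psi)$. The matrix $Z$ is standard normal and independent of $(F,X)$. We have $K\Lambda=(I_r,0)'$ and $K\Omega K'=\operatorname{diag}(\Gamma_0+\Psi,I)$. Hence $\cD(\wt\cU,\cU)$ is within a constant factor of the ordinary distance between $K\wt\cU$ and $\R^r\times\{0\}$.

For $T>N$, let $\Pi=P_{Z'}$ and $\Pi^\perp=I-\Pi$, which has rank $n$. Put
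\[
Q_1=\Pi^\perp X(X'\Pi^\perp X)^{-1/2},\quad Q_0=Z'(ZZ')^{-1/2},\quad
H=\begin{pmatrix}(X'\Pi^\perp X)^{1/2}&X'Q_0\\0&(ZZ')^{1/2}\end{pmatrix}.
\]
Then $Q=(Q_1,Q_0)$ is a frame and $W=HQ'$. The frame $Q_0$ is uniformly distributed and independent of $(X,ZZ')$.

The matrix $H^{-1}K$ differs from $\wh\Omega^{-1/2}$ by a scalar and an orthogonal factor, which affect neither \eqref{eq:ls} nor \eqref{eq:sdp}. We therefore standardize by $H^{-1}K$. In these coordinates $\wh S=Q'L_1Q$, the true loading space is $\R^r\times\{0\}$, and
\[
\cX\subset\cX^+:=\R^r\times\big\{(ZZ')^{-1/2}\Lambda_\perp'\vc M:\operatorname{rank}M\le k\big\}.
\]
The set $\cX^+$ is a bilinear cone of type $(kp_1+r,kp_2+1)$, and it depends on the data only through $ZZ'$. Finally, let $S=\operatorname{diag}(Q_1'L_1Q_1,0)$.

\section{Asymptotic results}\label{app:proofs}

\subsection{Proof of main results}

\begin{proof}[Proof of Proposition \ref{p1}(i)]
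Since $\rho\to0$, we have $n/\sqrt T\to\infty$ and $n/p\to\infty$. By Lemma \ref{lem:signal}(ii), $s_r(S)\ge cn/T$ w.h.p.

\emph{Step 1: the error in the sample metric.} Let $\sn M$ be the supremum of $|x'My|$ over unit vectors $x,y\in\cX^+$. By Lemma \ref{lem:dim} and (F1), $\E_G\sn G\le\bar c\sqrt p$. Lemma \ref{lem:noise} then gives $\sn{\wh S-S}=O_p(\sqrt{p/T})$.

Let $\wh P$ be the projection selected by \eqref{eq:ls}, and let $\wh M=\wh P\wh S\wh P$. For every projection $P$ we have $\|\wh S-P\wh SP\|_F^2=\|\wh S\|_F^2-\|P\wh SP\|_F^2$. Therefore $\|\wh S-\wh M\|_F\le\|\wh S-S\|_F$. The matrix $\wh M-S$ has rank at most $2r$. Its row and column spaces lie in the sum of the range of $\wh P$ and $\R^r\times\{0\}$, which is contained in $\cX^+$. Thus
\[
\|\wh M-S\|_F^2\le2\langle\wh S-S,\wh M-S\rangle\le2\sqrt{2r}\,\|\wh M-S\|_F\,\sn{\wh S-S}.
\]
Since $(I-\wh P)S=(I-\wh P)(S-\wh M)$,
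\[
\delta:=\|\wh P-P_{\R^r\times\{0\}}\|\le\|\wh M-S\|/s_r(S)=O_p(\sqrt{pT}/n)=O_p(\rho).
\]

\emph{Step 2: the change of metric.} By passing to subsequences, we may treat $N\le0.9T$ and $N>0.9T$ separately. In the first case $H$ has bounded condition number w.h.p., by Lemma \ref{lem:signal}(i), and the result follows.

Let $N>0.9T$. Appending $n$ independent rows to $Z$ gives a $T\times T$ Gaussian matrix and does not decrease any $s_i$. By (F2), the $n$ smallest singular values of $Z$ are at most $\bar cn/\sqrt T$ w.h.p. The corresponding left singular vectors span a uniformly distributed subspace, with projection $P$ say. This subspace has the law of the row space of an $n\times(N-r)$ matrix $G$, for which $\|Pv\|\ge\|Gv\|/\|G\|$.

The unit vectors of the deterministic cone $\{\Lambda_\perp'\vc M:\operatorname{rank}M\le k\}$ have width at most $\bar c\sqrt p=o(\sqrt n)$. By (F1), w.h.p.\ every $v$ in this cone satisfies $\|Pv\|\ge c\sqrt{n/T}\,\|v\|$, and hence
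\begin{equation}\label{eq:low}
\|(ZZ')^{-1/2}v\|\ge c\,\|v\|/\sqrt n .
\end{equation}
Given $(X,\Pi,ZZ')$, the frame $Q_0$ is a uniform basis of the range of $\Pi$. Apply Lemma \ref{lem:haar} to the matrix whose only nonzero block is the upper right block $X'Q_0$. Since $\|X\|=O_p(\sqrt T)$, we get
\begin{equation}\label{eq:cross}
\|X'Q_0x_0\|\le O_p(\sqrt p)\,\|x_0\|\quad\text{uniformly over }(0,x_0)\in\cX^+ .
\end{equation}

Take $u\in\wh\cU$, scaled so that $x=H^{-1}Ku=(x_1,x_0)$ is a unit vector. Then $\|x_0\|\le\delta$. Write $Ku=Hx=(v_1,v_0)$. By \eqref{eq:low}, $\|v_0\|\le\bar c\sqrt n\,\delta$. By \eqref{eq:cross} and Lemma \ref{lem:signal}(ii),
\[
\|v_1\|\ge c\sqrt n\,\|x_1\|-O_p(\sqrt p)\,\delta\ge c\sqrt n\quad\text{w.h.p.}
\]
So $\|v_0\|/\|v_1\|\le\bar c\,\delta$ for all such $u$, which gives $\cD(\wh\cU,\cU)=O_p(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}(ii)]
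By symmetry assume $p_1\ge p_2$. Fix a frame $C$, let $d=k_2p_1$, and use orthonormal coordinates in which $\spn(C\otimes I_{p_1})=\R^d\times\{0\}$. Put
\[
N_1=\min(N-d,T-2),\qquad n_1=T-N_1\ge2,\qquad \varepsilon=c_0\min\{1,\sqrt{p_1T}/n_1\},
\]
with $c_0$ small. If $T-N\ge d$, then $n_1\le2(T-N)$. Otherwise $n_1^2\le2dT$. In both cases $\varepsilon\ge cc_0\rho$.

\emph{Step 1: the prior.} Fix a $p_1\times k_1$ frame $R_0$. A random choice and a union bound give at least $e^{cp_1}$ frames $V_j$, orthogonal to $R_0$, with $\|V_i'V_j\|\le1/2$ for $i\ne j$. Let $R_j=\sqrt{1-\varepsilon^2}R_0+\varepsilon V_j$. Regard $U_j=C\otimes R_j$ as a $d\times r$ frame, with projection $P_j$. Then $\|U_i'U_j\|\le1-\varepsilon^2/2$, so all principal angles between two of these spaces are at least $\varepsilon$. Also $\|P_i-P_j\|_F\le\bar c\,\varepsilon$.

Take $\Theta=I/2$ and $\Var(u_t)=\Psi=I$. Let $\bar x_t=\sqrt{3/7}\,(f_t+\zeta_t)$, which has variance $I_r$. With independent standard normal $\xi_t\in\R^d$ and $z_t\in\R^{N-d}$, set
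\[
v_t=U_j\bar x_t+(I-P_j)\xi_t,\qquad y_t=\begin{pmatrix}v_t+\beta z_t^{(1)}\\ z_t\end{pmatrix}.
\]
Here $^{(1)}$ selects the first $N_1$ coordinates, and $\beta$ is $d\times N_1$. For every $(j,\beta)$ this model is in $\mathcal P$, with loadings $\sqrt{3/7}\,C\otimes R_j$. Since $(v_t,z_t)$ has identity covariance, the map $(u_1,u_2)\mapsto(u_1-\beta u_2^{(1)},u_2)$ standardizes $\Omega$. Draw $j$ uniformly, and draw the entries of $\beta$ independently from $\mathcal N(0,s^2)$.

In this proof, $V$, $Z$ and $Z_1$ have columns $v_t$, $z_t$ and $z_t^{(1)}$, and $\Pi=P_{Z_1'}$. Let $b=\beta+VZ_1^+$. Then $V+\beta Z_1=V\Pi^\perp+bZ_1$, so the data are a function of $(V\Pi^\perp,Z,b)$. Let $s\to\infty$ with the dimensions fixed. The law of $(j,V,Z,b)$ then approaches, in total variation, a law under which $b$ is independent of $(j,V,Z)$. Since $\beta=b-VZ_1^+$, the loss is a function of these variables. We may thus compute under the latter law, with an arbitrarily small error.

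\emph{Step 2: the index $j$ cannot be identified.} Let $\mathcal C$ be the $T\times T$ autocorrelation matrix of one coordinate of $\bar x_t$. Its eigenvalues lie in $[c,\bar c]$. Let $O$ be a uniform $T\times n_1$ frame spanning the range of $\Pi^\perp$, and put $M=O'(\mathcal C-I)O$. Given $(Z,O)$, the matrix $VO$, stacked by rows, is Gaussian with covariance $I+P_j\otimes M$.

Because $\tr(\mathcal C-I)=0$, each entry of $M$ has second moment at most $\bar c/T$. The Kullback--Leibler divergence between two indices is therefore at most
\[
\bar c\,\varepsilon^2\,\E\|M\|_F^2\le\bar c\,\varepsilon^2n_1^2/T\le\bar c\,c_0^2p_1 .
\]
By Fano's inequality, for small $c_0$ and large $p_1$, no rule identifies $j$ with probability above $1/10$.

\emph{Step 3: an accurate estimator would identify $j$.} Choose from the data a nonzero vector $(u_1,u_2)\in\wt\cU$. Its standardized version is $(\mu+Va,u_2)$, where $\mu=u_1-bu_2^{(1)}$ and $a=Z_1^+u_2^{(1)}$ are observable. Condition on $(j,V\Pi^\perp,Z,b)$.

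Since $a$ is in the range of $\Pi$, the vector $(I-P_j)Va$ is $\mathcal N(0,\|a\|^2(I-P_j))$. The vector $U_j'Va$ is Gaussian with covariance at most $\bar c\|a\|^2I$ and mean $ma$, where $m$ is the conditional mean of $U_j'V$. The matrix $m$ is a bounded linear function of $U_j'V\Pi^\perp$, so $\E\|m\|_F^2\le\bar cn_1$. It depends on $Z$ only through $\Pi$, and the inverse Wishart mean gives $\E[Z_1^+Z_1^{+\prime}\mid\Pi]=\Pi/(n_1-1)$. Hence $\E\|mZ_1^+\|_F^2\le\bar c$.

By Markov's inequality and the Gaussian small ball bound, with probability at least $9/10$,
\[
\|U_j'Va\|\le\bar c\,(\|a\|+\|u_2\|),\qquad \|(I-P_j)(\mu+Va)\|\ge c\,\big(\|(I-P_j)\mu\|+\|a\|\big).
\]
If also $\cD(\wt\cU,\cU)\le\delta\le1/2$, then $\|(I-P_j)(\mu+Va)\|+\|u_2\|\le2\delta\|U_j'(\mu+Va)\|$. Therefore
\[
\|(I-P_j)\mu\|+\|a\|+\|u_2\|\le\bar c\,\delta\,\big(\|\mu\|+\|a\|+\|u_2\|\big).
\]
Take $\delta$ to be a sufficiently small multiple of $\varepsilon$. Then $\mu\ne0$, since otherwise $u_2=0$ and $u_1=0$. Moreover, the angle between $\mu$ and $\spn U_j$ is less than $\varepsilon/2$, so $\mu$ identifies $j$. By Step 2, $\Pr\{\cD\le\delta\}\le2/10$. For large $s$, this probability is below $1/2$ under the original prior.
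\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
\emph{Lower bound.} Fix $\Lambda$ and complete it to an invertible matrix $(\Lambda,\Lambda_c)$. Let
\[
y_t=\Lambda(f_t+\zeta_t+\beta z_t)+\Lambda_cz_t ,
\]
with independent $\zeta_t\sim\mathcal N(0,\Psi)$ and $z_t\sim\mathcal N(0,I)$. This model is in $\mathcal P_0$ for every $\beta$. Draw the entries of $\beta$ independently from $\mathcal N(0,s^2)$.

The data are equivalent to $(Z,X+Z'\beta')$, and given $Z$ all variables are jointly Gaussian. Let $\mathcal C_s$ be the posterior covariance of $\vc F$. It satisfies $\|\mathcal C_s\|\le\bar c$. Since $P_{\wt F}$ is observable and has rank at most $r$,
\[
T\,\E\mathcal L(\wt F)=\E\|(I-P_{\wt F})F\|_F^2\ge\E\tr\mathcal C_s-\bar c\,r^2 .
\]
As $s\to\infty$, $\mathcal C_s$ tends to $\Var(\vc F\mid\Pi^\perp X,\Pi)$, where $\Pi=P_{Z'}$. For $\gamma<1$, Lemma \ref{lem:dyson} gives the bound. For $\gamma\ge1$, the projection $\Pi^\perp$ has rank $o(T)$. Conditioning then changes $\Var(\vc F)$ by a bounded matrix of rank $o(T)$, which proves (ii).

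\emph{Upper bound.} Let $\gamma<1$. By Proposition \ref{p1}(i), or by hypothesis, $\cD(\wh\cU,\cU)=o_p(1)$. By Lemma \ref{lem:signal}(i), $K\wh\Lambda$ has singular values in $[c,\bar c]$ w.h.p. So there is a matrix $J$, with $J$ and $J^{-1}$ bounded w.h.p., such that $\|K(\wh\Lambda-\Lambda J^{-1})\|=o_p(1)$.

Consider the map $M\mapsto W'(WW')^{-1}M\,[M'(WW')^{-1}M]^{-1}$. At $M=K\wh\Lambda$ it equals $\wh X$. At $M=K\Lambda J^{-1}$ it equals $\Pi^\perp XJ'$. Since $W/\sqrt T$ is well conditioned and $P_{Y'}=\Pi+P_{\Pi^\perp X}$,
\[
\|\wh X-\Pi^\perp XJ'\|_F=o_p(\sqrt T),\qquad\|\wh\Pi-\Pi\|=o_p(1).
\]
By Lemma \ref{lem:signal}(ii), $\wh\Gamma_h=J\Gamma_hJ'+o_p(1)$ for $h=1,2$. Because $\Gamma_h=\Theta^h\Gamma_0$, the estimators $\wh\Theta$, $\wh\Gamma_0$ and $\wh\Psi$ are within $o_p(1)$ of $J\Theta J^{-1}$, $J\Gamma_0J'$ and $J\Psi J'$.

The fitted spectral density is then uniformly within $o_p(1)$ of $J\Phi J'$. The same follows for $\wh{\mathcal V}_F$ in spectral norm. The bracket in \eqref{eq:ks} has its nonzero eigenvalues in $[c,\bar c]$, and its null space is the range of $I_r\otimes\wh\Pi$. Its pseudoinverse is thus continuous in these inputs, uniformly in $T$. Hence
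\[
\|\wh F-F^\circ J'\|_F=o_p(\sqrt T),\qquad F^\circ=\E[F\mid\Pi^\perp X,\Pi].
\]
It follows that $\mathcal L(\wh F)\le T^{-1}\|F-F^\circ\|_F^2+o_p(1)$. We also have $\mathcal L(\wh F)\le T^{-1}\|F\|_F^2$, which is bounded in $L^2$. Taking expectations and applying Lemma \ref{lem:dyson} proves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
The seminorm \eqref{eq:ellnorm} can only increase when $\cX$ is replaced by $\cX^+$. Lemmas \ref{lem:noise} and \ref{lem:relax} therefore give
\[
\|\wh S-S\|_{(\ell)}=O_p\big((\log N/\ell)^{1/6}\big)=o_p(\eta).
\]
So $S$ is feasible w.h.p. On that event, $\|\check M\|_F^2\le\|S\|_F^2+\eta$ and $\|S-\check M\|_{(\ell)}\le2\eta$.

Let $P_0$ project onto the true space $\R^r\times\{0\}$, which is contained in $\cX$. The range of $P_\ell$ contains all symmetric tensors over this space. After complexification it contains $x^{\otimes\ell}$ for every $x\in\mathbb C^r\times\{0\}$. Thus $|x^*Mx|\le\|M\|_{(\ell)}$ for all such unit vectors $x$. The spectral norm is at most twice the numerical radius, so $\|P_0MP_0\|\le2\|M\|_{(\ell)}$.

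We now argue as in atomic norm denoising (Bhaskar et al., 2013). Since $S=P_0SP_0$ and $\|S\|_*\le r$,
\[
\|\check M-S\|_F^2\le2\langle S,S-\check M\rangle+\eta\le4r\,\|S-\check M\|_{(\ell)}+\eta\le(8r+1)\eta .
\]
If $\check P$ projects onto the $r$ leading left singular vectors of $\check M$, then $\|(I-\check P)S\|\le2\|\check M-S\|$. By Lemma \ref{lem:signal}, w.h.p.\ $s_r(S)\ge c$ and $H$ has bounded condition number. Hence $\cD(\check\cU,\cU)=O_p(\sqrt\eta)$.

The range of $P_\ell$ is spanned by the $N^{O(\ell)}$ coefficient tensors in the proof of Lemma \ref{lem:dim}. Program \eqref{eq:sdp} has $N^2$ variables and one linear matrix inequality of order $2N^\ell$. Its feasible set contains the Frobenius ball of radius $\eta$ around $\wh S$, and its solution has norm at most $\sqrt N$. The ellipsoid method therefore reaches accuracy $\eta$ in $N^{O(\ell)}$ operations. The last claim follows from Proposition \ref{p2}(i).
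\end{proof}

\subsection{Auxiliary lemmata}

\subsubsection{Results on bilinear cones}

For a bilinear cone $\mathcal K\subset\R^N$ of type $(m_1,m_2)$, let $\mathcal H_s$ be the complex span of $\{x^{\otimes s}:x\in\mathcal K\}$. Let $P_s$ be the projection onto it and $d_s$ its dimension, with $d_0=1$. Its elements are symmetric tensors, and
\begin{equation}\label{eq:nest}
\mathcal H_\ell\subset\mathcal H_a\otimes\mathcal H_b\otimes(\mathbb C^N)^{\otimes(\ell-a-b)}\qquad(a+b\le\ell).
\end{equation}

\begin{lemma}\label{lem:dim}
For all $t>0$ and $s\ge0$,
\[
d_s\le e^{2t}\nu^s,\qquad \nu=(1+m_1/t)(1+m_2/t).
\]
The unit vectors of $\mathcal K$ have width at most $\bar c\sqrt{m_1+m_2}$.
\end{lemma}

\begin{proof}
If $x$ is bilinear in two vectors, then $x^{\otimes s}$ is a polynomial of degree $s$ in each of them, with tensor coefficients. These coefficients span $\mathcal H_s$, so $d_s\le\binom{m_1+s-1}{s}\binom{m_2+s-1}{s}$. The series $\sum_s\binom{m+s-1}{s}z^s=(1-z)^{-m}$ at $z=t/(m+t)$ gives $\binom{m+s-1}{s}\le e^t(1+m/t)^s$.

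For the width we bound a supremum by a moment, in the spirit of Barvinok (2002). Let $g$ be a standard complex Gaussian vector. Then $\E\,g^{\otimes s}(g^{\otimes s})^*$ is $s!$ times the projection onto symmetric tensors. With the supremum over unit $x\in\mathcal K$,
\[
\E\sup_x|x'g|^{2s}\le\E\|P_sg^{\otimes s}\|^2=s!\,d_s .
\]
For $s=t=m_1+m_2$ we have $\nu\le4$, and the right side is at most $(4e^2s)^s$. Take the $2s$th root and the real part of $g$.
\end{proof}

\begin{lemma}\label{lem:relax}
Let $m_1m_2\le\bar cN$ and $6^6\log N\le\ell\le\min(m_1,m_2)$. Define $\|\cdot\|_{(\ell)}$ by \eqref{eq:ellnorm}, with $\mathcal K$ in place of $\cX$. Then
\[
\E\|G\|_{(\ell)}\le\bar c\sqrt N\,(\log N/\ell)^{1/6}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=(\log N/\ell)^{1/6}\le1/6$ and $P=P_\ell$. Let $D$ be a matrix from the Gaussian unitary ensemble, with $\E D_{ij}D_{i'j'}=\delta_{ij'}\delta_{ji'}/N$. For an independent copy $G_1$ of $G$, the matrix $G+iG_1$ equals $\sqrt N(D_1+iD_2)$, with $D_1,D_2$ distributed as $D$. By Jensen's inequality, it suffices to prove $\E\|D\|_{(\ell)}\le\bar c\,\varepsilon$.

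\emph{Step 1: a moment bound.} Let $\mathcal T=P(I+\varepsilon D)^{\otimes\ell}P$. We claim that, for all $t>0$ and integers $q\ge1$,
\begin{equation}\label{eq:mom}
\E\tr\mathcal T^{2q}\le N^\ell\exp\big(4tq+2\varepsilon^2\nu q^2\ell^2/N\big).
\end{equation}
We bound each Wick pairing by row and column norms, as in Haagerup and Pisier (1993) and Buchholz (2001).

The product has $2q$ factors with $\ell$ tensor slots each. By Wick's formula, the expectation is a sum over partial matchings of the $2q\ell$ slots. An unmatched slot carries $I$. Each matched pair has weight $\varepsilon^2/N$ and carries $e_ie_j'$ in its first slot and $e_je_i'$ in its second, summed over the label $(i,j)$.

A pair inside one factor sums to the operator that exchanges its two slots. Since $\mathcal H_\ell$ consists of symmetric tensors, $P$ absorbs this operator, and the two slots can be treated as unmatched.

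Consider a factor with $a$ slots matched to earlier factors and $b$ slots matched to later ones. By symmetry we may put these slots first. Let $\alpha$ and $\beta$ collect their labels, and let $E_\alpha$, $E_\beta$ be the corresponding matrix units on $(\mathbb C^N)^{\otimes a}$ and $(\mathbb C^N)^{\otimes b}$. By \eqref{eq:nest}, the factor equals
\[
\mathcal B_{\alpha\beta}=P\,\big(P_aE_\alpha^*P_a\otimes P_bE_\beta P_b\otimes I\big)\,P .
\]
The block matrix $\mathcal B=(\mathcal B_{\alpha\beta})$ is a compression of the tensor product of the block column $(P_aE_\alpha^*P_a)_\alpha$ and the block row $(P_bE_\beta P_b)_\beta$. Since $\sum_\alpha E_\alpha P_aE_\alpha^*=d_aI$, these have norms $\sqrt{d_a}$ and $\sqrt{d_b}$. By Lemma \ref{lem:dim},
\[
\|\mathcal B\|\le\sqrt{d_ad_b}\le e^{2t}\nu^{(a+b)/2}.
\]

Summing over all labels amounts to multiplying these $2q$ block matrices, each tensored with the identity on the labels of the pairs that pass over it. The first has a single block row and the last a single block column. A matching with $j$ pairs thus contributes at most $N^\ell e^{4tq}(\varepsilon^2\nu/N)^j$ in absolute value. There are at most $(2q^2\ell^2)^j/j!$ such matchings. Summing over $j$ proves \eqref{eq:mom}.

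\emph{Step 2: from products to a single factor.} The event $\|D\|\le3$ has probability at least $1-\bar ce^{-cN}$. On it, $\log(I+\varepsilon D)\succeq\varepsilon D-9\varepsilon^2I$. Let $\psi\in\mathcal H_\ell$ be a unit vector and $\lambda=\psi^*(D\otimes I)\psi$. By Jensen's inequality and the symmetry of $\psi$,
\[
\|\mathcal T\|\ge\psi^*(I+\varepsilon D)^{\otimes\ell}\psi\ge\exp\big\{\ell\,\psi^*(\log(I+\varepsilon D)\otimes I)\psi\big\}\ge\exp\{\ell(\varepsilon\lambda-9\varepsilon^2)\}.
\]
By \eqref{eq:mom} and Markov's inequality, outside a further event of probability $N^{-\ell}$, every such $\psi$ satisfies
\[
\lambda\le9\varepsilon+\frac{\log N}{q\varepsilon}+\frac{2t}{\ell\varepsilon}+\frac{\varepsilon\nu q\ell}{N}.
\]
Take $q=\lceil\varepsilon^{-2}\log N\rceil$ and $t=\varepsilon^2\ell$. Then $t\le\min(m_1,m_2)$, so $\nu\le4m_1m_2/t^2\le\bar cN/t^2$. The last term is at most $\bar c\log N/(\varepsilon^5\ell)=\bar c\,\varepsilon$, and the others sum to at most $12\varepsilon$.

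The same bound holds for $-D$. On the exceptional events we use $\|D\|_{(\ell)}\le\|D\|$ and the Cauchy--Schwarz inequality. Their contribution is $O(N^{-1/2})=O(\varepsilon)$.
\end{proof}

\subsubsection{Results on the sample autocorrelation matrix}

\begin{lemma}\label{lem:haar}
Let $O$ be uniform on the orthogonal group of order $m$. Let $A_1$ be $N\times m$ and $A_2$ be $m\times N$. For every seminorm $\sn\cdot$ on $N\times N$ matrices,
\[
\E\sn{A_1OA_2}\le\bar c\,m^{-1/2}\|A_1\|\|A_2\|\,\E\sn G .
\]
\end{lemma}

\begin{proof}
We use the comparison of Marcus and Pisier (1981). Let $G_m=O(G_m'G_m)^{1/2}$ be the polar decomposition of an $m\times m$ standard normal matrix. Its two factors are independent, and $\E[G_m\mid O]=\theta O$ with
\[
\theta=m^{-1}\E\|G_m\|_*\ge m^{-1}\E\big(\|G_m\|_F^2/\|G_m\|\big)\ge c\sqrt m .
\]
Hence $\theta\,\E\sn{A_1OA_2}\le\E\sn{A_1G_mA_2}$. The Gaussian matrix $A_1G_mA_2$ has covariance at most $\|A_1\|^2\|A_2\|^2I$. Adding an independent centered Gaussian matrix turns it into $\|A_1\|\|A_2\|G$, and Jensen's inequality concludes.
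\end{proof}

\begin{lemma}\label{lem:signal}
Let $T>N$ and $n\to\infty$.
\begin{itemize}
\item[(i)] If $\limsup N/T<1$, the singular values of $W/\sqrt T$, and so of $H/\sqrt T$, lie in $[c,\bar c]$ w.h.p.
\item[(ii)] $X'\Pi^\perp X=n\,(\Gamma_0+\Psi+o_p(1))$ and, for $h=1,2$,
\[
X'\Pi^\perp L_h\Pi^\perp X=\frac{n^2}{T}\big(\Gamma_h+o_p(1)\big)+O_p(n/\sqrt T).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\vc X$ is Gaussian with bounded covariance. Hence $T^{-1}X'X=\Gamma_0+\Psi+o_p(1)$ and $T^{-1}X'L_hX=\Gamma_h+o_p(1)$. Let $\bar X=X(X'X)^{-1/2}$.

(i) By the rotation invariance of $Z$, the law of $WW'$ does not change if $\bar X$ is replaced by an independent uniform frame. After this replacement, $W$ is a standard normal matrix whose first $r$ rows have been multiplied by an $r\times r$ matrix. That matrix has singular values in $[c,\bar c]$ w.h.p. Apply (F1).

(ii) The projection $\Pi^\perp$ is uniform of rank $n$ and independent of $X$. So $\Xi=\bar X'\Pi^\perp\bar X=(n/T)(I+o_p(1))$, which gives the first claim. Next,
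\[
\Pi^\perp\bar X=\bar X\,\Xi+V(\Xi-\Xi^2)^{1/2},
\]
where $V$ is a $T\times r$ frame orthogonal to $\bar X$. By invariance under the rotations that fix $\bar X$, we may take $V$ uniform among such frames, given $(X,\Xi)$. Since $\|L_h\|\le1$ and $\tr L_h=0$, the matrices $V'L_hV$, $V'L_h\bar X$ and $\bar X'L_hV$ are $O_p(T^{-1/2})$. Therefore
\[
\bar X'\Pi^\perp L_h\Pi^\perp\bar X=\Xi\,\bar X'L_h\bar X\,\Xi+O_p(n/T^{3/2}).
\]
Multiply on both sides by $(X'X)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $T>N\to\infty$. Let $\sn\cdot$ be a seminorm that depends on the data only through $ZZ'$. Then
\[
\sn{\wh S-S}=O_p(T^{-1/2})\,\E_G\sn G .
\]
\end{lemma}

\begin{proof}
Condition on $ZZ'$. We bound the three nonzero blocks of $\wh S-S$ separately, each padded with zeros.

The block $Q_0'L_1Q_0$ is a sum over $t$ of products of rows $t$ and $t-1$ of $Q_0$. Split the sum according to the parity of $t$. Each half has the form $A_1A_2$, where $A_1'$ and $A_2$ consist of two disjoint sets of $m\ge T/3$ rows of $Q_0$. Rotating the rows in $A_2$ does not change the law of $Q_0$. So $A_1A_2$ has the law of $A_1OA_2$, with $O$ independent and uniform, and Lemma \ref{lem:haar} applies.

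For the block $Q_0'L_1Q_1$, condition also on $(X,\Pi)$. Then $Q_1$ is fixed, and $Q_0$ is a uniform basis of the range of $\Pi$. Lemma \ref{lem:haar} bounds the conditional mean of the seminorm by $\bar cN^{-1/2}\|\Pi L_1Q_1\|\,\E_G\sn G$. It remains to show that $\|\Pi L_1Q_1\|=O_p(\sqrt{N/T})$. This is trivial if $N>T/2$. Otherwise $(X'\Pi^\perp X)^{-1/2}=O_p(T^{-1/2})$ by Lemma \ref{lem:signal}(ii), and
\[
\|\Pi L_1\Pi^\perp X\|\le\|\Pi L_1X\|+\|\Pi X\|=O_p(\sqrt N),
\]
because $\Pi$ is independent of $X$. The block $Q_1'L_1Q_0$ is treated in the same way.
\end{proof}

\subsubsection{Results on the Kalman smoother}

\begin{lemma}\label{lem:dyson}
In the setting of Proposition \ref{p2} with $\gamma<1$, equation \eqref{eq:delta} has a unique solution $\Delta\succeq0$, and
\[
T^{-1}\,\E\tr\Var(\vc F\mid\Pi^\perp X,\Pi)\to\operatorname{mse}(\Psi+\Delta).
\]
\end{lemma}

\begin{proof}
If $\gamma=0$, then $\Delta=0$. Conditioning also on $\Pi X$ changes the covariance by a bounded matrix of rank $o(T)$, and (F3) gives the result. Assume from now on that $\gamma>0$.

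\emph{Step 1: uniqueness.} Let $\varphi(\Delta)$ be the right side of \eqref{eq:delta}. It is positive definite and monotone in $\Delta$. For $t\in(0,1)$ we have $\Phi+\Psi+t\Delta\succ t(\Phi+\Psi+\Delta)$, so $\varphi(t\Delta)\succ t\varphi(\Delta)$. Let $\Delta_1,\Delta_2$ be solutions, and let $t$ be the largest number with $\Delta_1\succeq t\Delta_2$. If $t<1$, then $\Delta_1\succeq\varphi(t\Delta_2)\succ t\Delta_2$, a contradiction. So $\Delta_1\succeq\Delta_2$, and equality follows by symmetry. Existence follows from Step 3.

\emph{Step 2: a leave-one-out identity.} We adapt the method of Silverstein and Bai (1995). Let $\mathcal V_F=\Var(\vc F)$ and $\mathcal V=\mathcal V_F+\Psi\otimes I_T$. Generate the range of $\Pi^\perp$ by independent vectors $g_1,\dots,g_n\sim\mathcal N(0,I_T/T)$, and put $\mathbf g_i=I_r\otimes g_i$. Let $\mathcal R$ be the conditional covariance of $\vc X$ given all the $\mathbf g_j'\vc X$. Let $\mathcal R_i$ be the same with $j=i$ omitted.

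The matrix $\mathcal R$ is the inverse of the compression of $\mathcal V^{-1}$ to the range of $I_r\otimes\Pi$. Hence $c\,(I_r\otimes\Pi)\preceq\mathcal R\preceq\mathcal R_i\preceq\bar cI$, and $\mathcal R_i-\mathcal R$ has rank at most $r$.

For any vector $b$, the vector $x=\mathcal Rb$ minimizes $x'\mathcal V^{-1}x/2-b'x$ subject to $\mathbf g_j'x=0$ for all $j$. So $b-\mathcal V^{-1}x=\sum_j\mathbf g_j\lambda_j$ for some multipliers $\lambda_j$. Multiply by $\mathbf g_i'\mathcal R_i$, and use $\mathcal R_i\mathbf g_j=0$ for $j\ne i$, together with $\mathcal R_i\mathcal V^{-1}x=x$. This gives $\lambda_i=(\mathbf g_i'\mathcal R_i\mathbf g_i)^{-1}\mathbf g_i'\mathcal R_ib$, that is,
\begin{equation}\label{eq:loo}
I-\mathcal V^{-1}\mathcal R=\sum_{i=1}^n\mathbf g_i(\mathbf g_i'\mathcal R_i\mathbf g_i)^{-1}\mathbf g_i'\mathcal R_i .
\end{equation}

\emph{Step 3: the limit.} Let $\mathcal A$ be any deterministic matrix of bounded norm. Since $\mathcal R_i$ is independent of $g_i$, the Hanson--Wright inequality and the rank bound give
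\[
\max_i\|\mathbf g_i'\mathcal R_i\mathcal A\mathbf g_i-\tau_T(\mathcal R\mathcal A)\|=o_p(1).
\]
Put $\Delta_T=\tau_T(\mathcal R)/(1-\gamma)$. Its eigenvalues lie in $[c,\bar c]$, because $\gamma>0$. Multiply \eqref{eq:loo} by $\mathcal A$, take the trace and use $n/T\to1-\gamma$. We obtain
\[
T^{-1}\tr\mathcal A\big\{I-(\mathcal V^{-1}+\Delta_T^{-1}\otimes I_T)\mathcal R\big\}=o_p(1).
\]
As $\Delta_T$ ranges over a compact set of $r\times r$ matrices, a finite net allows us to replace $\mathcal A$ by $\mathcal A(\mathcal V^{-1}+\Delta_T^{-1}\otimes I_T)^{-1}$. Thus
\begin{equation}\label{eq:equiv}
T^{-1}\tr\mathcal A\big\{\mathcal R-(\mathcal V^{-1}+\Delta_T^{-1}\otimes I_T)^{-1}\big\}=o_p(1).
\end{equation}
Let $\mathcal A$ run over the matrices $e_ae_b'\otimes I_T$ and use (F3), which is uniform over the compact set. Every limit in distribution of $\Delta_T$ is then supported on solutions of
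\[
(1-\gamma)\Delta=\tau\big(((\Phi+\Psi)^{-1}+\Delta^{-1})^{-1}\big)=\Delta-\Delta\,\tau\big((\Phi+\Psi+\Delta)^{-1}\big)\,\Delta .
\]
This equation is \eqref{eq:delta}. So a solution exists, and $\Delta_T\to\Delta$ in probability by Step 1.

\emph{Step 4: the factors.} With $\mathcal M=\mathcal V_F\mathcal V^{-1}$,
\[
\Var(\vc F\mid\Pi^\perp X,\Pi)=\Var(\vc F\mid X)+\mathcal M\mathcal R\mathcal M'.
\]
By \eqref{eq:equiv} with $\mathcal A=\mathcal M'\mathcal M$, we may replace $\mathcal R$ by $(\mathcal V^{-1}+\Delta^{-1}\otimes I_T)^{-1}$ in the normalized trace. That matrix is the conditional covariance of $\vc X$ when $x_t$ is observed with independent white noise of covariance $\Delta$. After the replacement, the right side is therefore the conditional covariance of $\vc F$ when $f_t$ is observed with white noise of covariance $\Psi+\Delta$, namely
\[
\big(\mathcal V_F^{-1}+(\Psi+\Delta)^{-1}\otimes I_T\big)^{-1}.
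\]
Fact (F3) and bounded convergence complete the proof.
\end{proof}

\end{document}
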